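# The price of asynchronous sampling in distributed optimization over weight-balanced digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the admissible sampling interval plus delay is lost when agents running the proportional–integral distributed optimization algorithm stop sampling simultaneously. The weighted digraph is balanced and strongly connected, the local costs are twice continuously differentiable and strongly convex with Lipschitz gradients, and the gains satisfy one graph-independent inequality. For fixed gains and convexity constants, we prove that the largest ratio of the synchronous to the asynchronous stability margin, over problems with $N$ agents, lies between $c(N/\log N)^{1/3}$ and $CN^{1/3}$. On undirected graphs the ratio is bounded. The asynchronous margin is always of the order of the reciprocal of the largest weighted degree. The separation comes from balanced digraphs whose only Laplacian eigenvalues are $0$, $1$ and $3$, but whose largest degree is at least $c(N/\log N)^{1/3}$.

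**Keywords:** Distributed optimization; Sampled-data; Asynchronous sampling; Directed graph; Laplacian spectrum

## 1. Introduction

In distributed optimization, a group of agents minimizes a sum of private costs by exchanging information with neighbors [1]. Continuous-time algorithms with integral feedback solve this problem exactly on weight-balanced digraphs [2,3]. Their messages must be sampled, and they arrive late. A designer therefore needs to know how old the data may be, and whether synchronizing the sampling instants is worth the effort.

For consensus on undirected graphs, the tolerable constant delay is determined by the largest Laplacian eigenvalue [4]. Aperiodic and asynchronous sampling are usually treated by Lyapunov methods, which give sufficient conditions [5,6]. It has long been known that loss of synchrony can destabilize a linear iteration [7,8]. These results do not say how large the loss of sampling margin can be under Laplacian coupling.

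For distributed optimization, delays were treated by matrix inequalities in [9], and gain conditions involving only local degrees were obtained by passivity in [10]. Yan, Yu and Xia [11] studied the algorithm of [3] with delayed samples. They proved one sufficient bound for synchronous sampling and another for asynchronous sampling. Both are at most $1/(kd)$, where $k$ is the coupling gain and $d$ is the largest weighted degree. This leaves open whether the two true margins are comparable.

We show that they are not, and we determine the exponent of the largest possible gap. Under Assumptions 1–3 below, and with constants depending on one fixed ratio of gains and curvature, the contributions are as follows.

- First, the synchronous margin of every problem is $O(N^{1/3}/(kd))$. On undirected graphs it is $O(1/(kd))$.
- Second, the cube-root bound is attained up to a factor $(\log N)^{1/3}$, with quadratic costs, on digraphs whose Laplacian eigenvalues are $0,1,3$.
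- Third, the asynchronous margin of every problem is of order $1/(kd)$. Beyond that order, one agent can destabilize the network merely by taking additional samples.

The comparison of degrees with eigenvalues is a finite-dimensional relative of a question of Huijsmans and de Pagter: must a positive operator with spectrum $\{1\}$ dominate the identity? See [12,13] and the recent preprint [14] devoted to it. We claim no priority for qualitative statements about that question. Our application needs finite, weight-balanced examples of controlled size, which we construct directly. The sufficient condition in Lemma 3 is an auxiliary result built from ideas in [5,10,15].

Section 2 contains the model and three lemmas. Section 3 proves the main results, Section 4 gives an example, and Section 5 concludes.

**Notations:** $\mathbf 1$ is the all-ones vector, $\mathbf e_i$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean or induced norm. The spectral radius is $\operatorname{spr}$, the semidefinite order is $\preceq$, and $\oplus$ is the direct sum. Agent variables without an index are stacked vectors.

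## 2. Preliminaries and problem statement

### 2.1. Preliminaries

A weighted digraph on $N\ge2$ nodes has weights $a_{ij}\ge0$, with $a_{ii}=0$. Put $d_i=\sum_j a_{ij}$ and $d=\max_i d_i$. The Laplacian is $L=[\ell_{ij}]=\operatorname{diag}(d_i)-[a_{ij}]$. The digraph is weight-balanced if $\mathbf 1^TL=0$, and undirected if $L=L^T$.

**Lemma 1.** (a) (Berger–Wang [16].) *If the largest norm of a product of $n$ matrices from a finite set grows exponentially with $n$, then some finite product has spectral radius greater than one.*

(b) (Instability by linearization.) *A fixed point of a $C^1$ map on a finite-dimensional space is unstable if the derivative there has spectral radius greater than one.*

The next inequality is the source of the exponent $1/3$.

**Lemma 2.** *Let $P=[p_{ij}]$ be row-stochastic with zero diagonal. Let $X_1,\dots,X_N$ be real symmetric matrices with $0\preceq X_i\preceq bI$, and let $K$ have blocks $K_{ij}=(\delta_{ij}-p_{ij})X_i$. Then*

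$$
\sum_i\operatorname{tr}X_i^2\le\operatorname{tr}K^2,\qquad
\sum_i\operatorname{tr}X_i^4\le24b\operatorname{tr}K^3-\operatorname{tr}K^4. \tag{1}
$$

**Proof.** The first inequality follows from

$$
\operatorname{tr}K^2=\sum_i\operatorname{tr}X_i^2+\sum_{i,j}p_{ij}p_{ji}\operatorname{tr}X_iX_j .
$$

For $X,Y,Z$ among the $X_i$, define

$$
\begin{aligned}
\delta(X,Y,Z)&=\tfrac13\operatorname{tr}(X^3+Y^3+Z^3)-\operatorname{tr}XYZ\\
&=\tfrac16\operatorname{tr}\big[(X+Y+Z)\big((X-Y)^2+(Y-Z)^2+(Z-X)^2\big)\big]\ge0 .
\end{aligned}
$$

Young's inequality for the Frobenius inner product gives

$$
\begin{aligned}
\operatorname{tr}X^4-\operatorname{tr}X^2YZ
&=\operatorname{tr}\big[X^2\cdot X(X-Y)\big]+\operatorname{tr}\big[X^2\cdot Y(X-Z)\big]\\
&\le\tfrac12\operatorname{tr}X^4+\operatorname{tr}X^2(X-Y)^2+\operatorname{tr}Y^2(X-Z)^2\\
&\le\tfrac12\operatorname{tr}X^4+6b\,\delta(X,Y,Z).
\end{aligned}\tag{2}
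$$

Introduce the nonnegative quantities

$$
\pi_i=(P^3)_{ii},\qquad s=\sum_{i,j}p_{ij}p_{ji}\operatorname{tr}X_i^2X_j,\qquad
\bar\delta=\sum_{i,j,l}p_{ij}p_{jl}p_{li}\,\delta(X_i,X_j,X_l).
$$

Expansion gives

$$
\operatorname{tr}K^3=\sum_i(1-\pi_i)\operatorname{tr}X_i^3+3s+\bar\delta \tag{3}
$$

and

$$
\begin{aligned}
\operatorname{tr}K^4={}&\sum_i\operatorname{tr}X_i^4+\sum_{i,j}p_{ij}p_{ji}\operatorname{tr}(4X_i^3X_j+2X_i^2X_j^2)\\
&-4\sum_{i,j,l}p_{ij}p_{jl}p_{li}\operatorname{tr}X_i^2X_jX_l
+\sum_{i,j,l,q}p_{ij}p_{jl}p_{lq}p_{qi}\operatorname{tr}X_iX_jX_lX_q .
\end{aligned}
$$

The second sum is at most $6bs$. By Hölder's inequality for traces and the arithmetic–geometric mean inequality, the last sum is at most $\sum_i(P^4)_{ii}\operatorname{tr}X_i^4$. A Markov chain without self-loops cannot be at $i$ at both times $3$ and $4$, so $(P^4)_{ii}\le1-\pi_i$. Applying (2) to the third sum, we obtain

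$$
\operatorname{tr}K^4\le-\sum_i\operatorname{tr}X_i^4+3\sum_i(1-\pi_i)\operatorname{tr}X_i^4+6bs+24b\bar\delta .
$$

By (3), the last three terms total at most $24b\operatorname{tr}K^3$. □

**Remark 1.** For a strongly connected digraph, take $X_i=d_i$ and $p_{ij}=a_{ij}/d_i$, so that $K=L$. Since $\operatorname{spr}L\le2d$, (1) gives $d^4\le26dN(\operatorname{spr}L)^3$. Hence $d\le3N^{1/3}\operatorname{spr}L$.

### 2.2. Problem statement

The agents seek the minimizer $x^*\in\mathbb R^m$ of $\sum_i f_i$. Agent $i$ samples its state at times $0=t_0^i<t_1^i<\cdots$, with gaps in $[T_{\min},T_{\max}]$. Sample $l$ becomes available after a delay $\tau_l^i\in[0,\tau]$, where $\tau<T_{\min}$ and $\tau_0^i=0$. Put

$$
\hat x_i(t)=x_i(t_l^i),\qquad t\in[t_l^i+\tau_l^i,\;t_{l+1}^i+\tau_{l+1}^i).
$$

The schedule is *synchronous* if $t_l^i$ and $\tau_l^i$ do not depend on $i$. With positive gains $k,\alpha,\gamma$, the algorithm is [11, Eqs. (8) and (35)]

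$$
\begin{aligned}
\dot x_i&=-k\sum_j a_{ij}(\hat x_i-\hat x_j)-w_i-\gamma\nabla f_i(x_i),\\
\dot w_i&=\alpha\sum_j a_{ij}(\hat x_i-\hat x_j).
\end{aligned}\tag{4}
$$

**Assumption 1.** Each $f_i$ is $C^2$, and $\mu I\preceq\nabla^2f_i\preceq\rho I$ with $0<\mu\le\rho$.

**Assumption 2.** The digraph is weight-balanced and strongly connected.

**Assumption 3.** The gains satisfy $\alpha<k\gamma\mu$.

Write $\mathbf L=L\otimes I_m$, $\eta=\alpha/k$ and

$$
\theta=\frac{\alpha}{k\gamma\rho}\in(0,1).
$$

A schedule is *stable* if the equilibrium $x_i=x^*$, $w_i=-\gamma\nabla f_i(x^*)$ is globally asymptotically stable on the invariant set $\sum_iw_i=0$.

**Definition 1.** For a given graph and given costs, $h_{\rm asy}$ is the supremum of all $h$ such that every schedule with $T_{\max}+\tau\le h$ is stable. The margin $h_{\rm syn}$ is defined in the same way using only synchronous schedules. The *price of asynchrony* is $h_{\rm syn}/h_{\rm asy}\ge1$.

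Define

$$
e_i=x_i-x^*,\quad \hat e_i=\hat x_i-x^*,\quad y_i=-\big(w_i+\gamma\nabla f_i(x^*)\big)/\eta,\quad p=-k\mathbf L\hat e .
$$

Then (4) becomes

$$
\dot e_i=p_i+\eta y_i-\gamma\big(\nabla f_i(x^*+e_i)-\nabla f_i(x^*)\big),\qquad \dot y_i=p_i,\qquad \sum_iy_i=0. \tag{5}
$$

**Lemma 3.** *Under Assumptions 1–3, $h_{\rm asy}\ge1/(2kd)$. If moreover $f_i(x)=\frac\mu2\|x-c_i\|^2$ for all $i$, then*

$$
h_{\rm syn}\ge\min_{\lambda\ne0}\frac{\operatorname{Re}\lambda}{k|\lambda|^2}, \tag{6}
$$

*where $\lambda$ runs over the nonzero eigenvalues of $L$.*

**Proof.** Let $T_{\max}+\tau\le h$, and set $\dot e=0$ for negative times. Consider one agent and omit its index. The function

$$
\varphi(e)=\gamma\big(f(x^*+e)-f(x^*)-\nabla f(x^*)^Te\big)-\tfrac\eta2\|e\|^2
$$

is strongly convex and has a $\gamma\rho$-Lipschitz gradient. Let $\varphi^*$ be its convex conjugate. With $q=\eta(y-e)$ and $r=\nabla\varphi(e)-q$, (5) reads

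$$
\dot e=p-r,\qquad\dot q=\eta r. \tag{7}
$$

By cocoercivity, $\chi:=(e-\nabla\varphi^*(q))^Tr\ge\|r\|^2/(\gamma\rho)$. The nonnegative functions

$$
V_1=\tfrac12\|e\|^2+\varphi^*(q)/\eta,\qquad V_2=\varphi(e)+\varphi^*(q)-e^Tq
$$

satisfy

$$
\dot V_1=e^Tp-\chi,\qquad
\dot V_2=r^T\dot e-\eta\chi\le\tfrac12\|p\|^2-\tfrac12\|\dot e\|^2 .
$$

The held sample has age at most $h$, so

$$
\|e-\hat e\|^2\le h\int_{t-h}^t\|\dot e(s)\|^2ds. \tag{8}
$$

Using $(e-\hat e)^Tp\le\frac h2\|p\|^2+\frac1{2h}\|e-\hat e\|^2$, we find that

$$
V=V_1+hV_2+\tfrac12\int_{t-h}^t(s-t+h)\|\dot e(s)\|^2ds
$$

satisfies, almost everywhere,

$$
\dot V\le\hat e^Tp+h\|p\|^2-\|r\|^2/(\gamma\rho). \tag{9}
$$

Return to stacked vectors, and suppose $h<h':=1/(2kd)$. The matrix $I-2kh'L$ is doubly stochastic, so $\|\hat e+2h'p\|\le\|\hat e\|$. Equivalently, $\hat e^Tp\le-h'\|p\|^2$. Summing (9) over the agents proves Lyapunov stability and gives $p,r\in L^2(0,\infty)$.

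By (7) and (8), $\dot e$, $\dot r$, $e-\hat e$ and $\mathbf Le$ are also square integrable. Hence $r\to0$ and $\mathbf Le\to0$. Since $\sum_ir_i=\gamma\sum_i\nabla f_i(x_i)$, Assumptions 1 and 2 give $e\to0$, and then $y\to0$.

For (6), take $h<h'$ below its right-hand side. The matrix $I-2kh'L$ has a simple eigenvalue $1$, and its other eigenvalues lie in the open unit disc. Thus $\|S(I-2kh'L)S^{-1}\|\le1$ for some invertible real $S$.

All agents now have the same linear map $\nabla\varphi$, so multiplication by $S\otimes I_m$ preserves (7). It also commutes with synchronous sampling. Applying (9) to the transformed variables gives stability and $p,r\in L^2$, and convergence follows as before. □

## 3. Main results

### 3.1. Synchronous sampling

We first linearize (5). Put $A_i=\gamma\nabla^2f_i(x^*)$ and $\Theta_i=\eta A_i^{-1}$, so that $\theta I\preceq\Theta_i\prec I$. Let $A$ and $\Theta$ be the corresponding block diagonal matrices. Define $g$ by $e=\Theta y+(I-\Theta)g$. The linearized equations are

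$$
\dot y=p,\qquad\dot g=p-Ag .
$$

Set

$$
\Lambda(t)=\int_0^te^{-As}ds,\quad E(t)=I\oplus e^{-At},\quad
\Gamma(t)=\begin{pmatrix}tI\\ \Lambda(t)\end{pmatrix},\quad H=\begin{pmatrix}\Theta&I-\Theta\end{pmatrix}.
$$

If all agents sample without delay and hold for time $t$, the transition matrix for $(y,g)$ is

$$
M(t)=E(t)-k\Gamma(t)\mathbf LH. \tag{10}
$$

The matrix $\Psi(t)=H\Gamma(t)$ is block diagonal, with symmetric blocks satisfying

$$
\theta tI\preceq\Psi_i(t)\preceq tI. \tag{11}
$$

Every transition matrix preserves $\sum_i y_i$. Eigenvectors for eigenvalues outside the unit circle therefore satisfy $\sum_iy_i=0$, and Lemma 1(b) applies on the invariant set.

**Theorem 1.** *Under Assumptions 1–3,*

$$
h_{\rm syn}\le\frac{C_\theta N^{1/3}}{kd},
$$

*where $C_\theta$ depends only on $\theta$. If the graph is undirected, then $h_{\rm syn}\le2/(\theta kd)$.*

**Proof.** Let $0<T<h_{\rm syn}$, and evaluate all matrices at $T$. Lemma 1(b) gives $\operatorname{spr}M\le1$, so

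$$
|\operatorname{tr}(I-M)^j|\le2^{j+1}mN. \tag{12}
$$

Write $I-M=(I-E)+U$, where $U=k\Gamma\mathbf LH$. Put $b_i=kTd_i$ and $b=kTd$. Then $\operatorname{tr}U^j=\operatorname{tr}K^j$ for $K=k\Psi\mathbf L$. This $K$ has the form of Lemma 2, with $p_{ij}=a_{ij}/d_i$ and $\theta b_iI\preceq X_i\preceq b_iI$.

Consider a word in $I-E$ and $U$ containing $l\ge1$ factors $U$. Its trace is that of a product of $l$ matrices $kH(I-E)^a\Gamma\mathbf L$, with exponents $a\ge0$. Each $H(I-E)^a\Gamma$ is block diagonal with norm at most $T$. The absolute value of the trace is therefore at most

$$
m\operatorname{tr}\big(\operatorname{diag}(b_i)(I+P)\big)^l
\le m\sum_ib_i^l\big((I+P)^l\big)_{ii}\le2^lm\sum_ib_i^l .
$$

Here we applied the arithmetic–geometric mean inequality to each closed walk. A word without $U$ has trace between $0$ and $2mN$. Expanding (12) now gives

$$
|\operatorname{tr}K^j|\le Cm\sum_{l=0}^{j-1}\sum_ib_i^l,\qquad j=2,3,4. \tag{13}
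$$

In the rest of the proof, $C$ may depend on $\theta$. By (1) and (13),

$$
\theta^2\sum_i b_i^2\le C\Big(N+\sum_i b_i\Big).
$$

The Cauchy–Schwarz inequality yields $\sum_ib_i^2\le CN$ and $\sum_i b_i\le CN$. Hence $|\operatorname{tr}K^3|\le CmN$ and $|\operatorname{tr}K^4|\le Cm(1+b)N$. The second inequality in (1) gives $\theta^4b^4\le C(1+b)N$. Thus $b\le C_\theta N^{1/3}$, which proves the first claim.

Now suppose $L=L^T$. For $z\le-1$, the matrix $Y(z)=H(E-zI)^{-1}\Gamma$ is positive definite. It satisfies $Y(-1)\succeq(\theta T/2)I$ and tends to zero as $z\to-\infty$. Also $\lambda_{\max}(L)\ge d$.

If $\theta kdT>2$, continuity gives a $z<-1$ at which $k\mathbf L^{1/2}Y(z)\mathbf L^{1/2}$ has eigenvalue $1$. Then

$$
\det(zI-M)=\det(zI-E)\det(I-k\mathbf LY(z))=0,
$$

contradicting $\operatorname{spr}M\le1$. □

We next show that the exponent in Theorem 1 cannot be lowered.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every sufficiently large $N$, some strongly connected weight-balanced digraph on $N$ nodes has Laplacian eigenvalues $0,1,3$ only, and*

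$$
d\ge c\,(N/\log N)^{1/3}.
$$

*On this digraph, the costs $f_i(x)=\frac\mu2\|x-c_i\|^2$ and any gains satisfying Assumption 3 give $h_{\rm syn}\ge1/(3k)$.*

**Proof.** The last assertion follows from (6). To construct the graph, we start from a directed path and many cycles of length two or three. A very small perturbation will move all their nonzero eigenvalues to the point $2$.

For an integer $D\ge2$, put

$$
\nu=\lceil10^4\log D\rceil,\qquad n=24\nu D^3,\qquad\varepsilon=e^{-\nu/168}.
$$

Choose the largest $D$ for which $3n\le N$. For large $N$,

$$
D\ge c'(N/\log N)^{1/3},\qquad N\le D^4,\qquad4De^{-\nu}\le\varepsilon\le D^{-50}, \tag{14}
$$

with an absolute constant $c'>0$. All estimates below are for sufficiently large $D$.

*Step 1: a rational function that is small outside a triangle.* Define the closed equilateral triangles

$$
\Omega(\xi)=\{\lambda:\ \sqrt3\,|\operatorname{Im}\lambda|\le\operatorname{Re}\lambda\le\xi\},\qquad\Delta=1+\Omega(D).
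$$

The open $\frac12$-neighborhood of $\Delta$ lies in the interior of $\Omega(D+2)$. Its points have real part greater than $\frac12$ and modulus at most $2D$.

Let $s_i=0.95De^{-i/(3\nu)}$ for $0\le i\le J$, where $J$ is the first index with $s_J\le2$. Then $s_J>1$. Put $\omega_i=(s_{i-1}s_i)^{3/2}$ and $\zeta=(\lambda-1)^3$, and define

$$
G(\lambda)=e^{-\nu}\left(\frac{D^3-1}{D^3+1}\cdot\frac{\zeta+1}{\zeta-1}\right)^n\prod_{i=1}^J\frac{\omega_i-\zeta}{\omega_i+\zeta}.
$$

On $\Delta$ we have $\operatorname{Re}\zeta\ge0$. The only pole of $G$ there is $\lambda=2$, and it has order $n$. On the slanted sides $\zeta$ is imaginary, and on the vertical side $|\zeta|\ge D^3$. Hence $|G|\le e^{-\nu}$ on $\partial\Delta$.

The real numbers $G(1+s_l)$, $0\le l\le J$, alternate in sign. At these points the final product has modulus at least

$$
\prod_{j\ge0}\tanh^2\frac{j+1/2}{2\nu}\ge\exp\left(4\nu\int_0^\infty\log\tanh u\,du\right)=e^{-\pi^2\nu/2},
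$$

by convexity of $-\log\tanh$. Since $\log\frac{\zeta+1}{\zeta-1}=2\operatorname{artanh}(1/\zeta)$, the $n$th power is at least

$$
\exp\big(2n(0.95^{-3}-1)/D^3\big)\ge e^{7.2\nu}.
$$

Thus $|G(1+s_l)|\ge e^\nu$.

As in the construction of Faber polynomials, let $G_0$ be the principal part of $G$ at $2$. It is a real polynomial of degree $n$ in $1/(\lambda-2)$, without constant term. The Cauchy integral of $G$ over $\partial\Delta$ equals $G-G_0$ inside $\Delta$ and $-G_0$ outside. The perimeter is $2\sqrt3D$, so this integral has modulus at most $2De^{-\nu}$ at distance at least $\frac12$ from $\partial\Delta$. Consequently,

$$
|G_0(\lambda)|\le\varepsilon/2\quad\text{if }\operatorname{dist}(\lambda,\Delta)\ge\tfrac12, \tag{15}
$$

and the numbers $G_0(1+s_l)$ alternate in sign and exceed $2$ in modulus.

*Step 2: choice of the unperturbed eigenvalues.* As a polynomial in $1/(\lambda-2)$, $G_0$ has at most $n-1$ critical values. Choose $a\in[1,2]$ so that the open disc of radius $1/(2n)$ about $a$ contains none of them.

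The set $Z=\{z:G_0(z)=a\}$ consists of $n$ simple roots and is closed under conjugation. By (15), the $n$ holomorphic inverse branches over this disc take values within distance less than $\frac12$ of $\Delta$. Cauchy's estimate gives $|1/G_0'(z)|\le4nD$ for $z\in Z$. Therefore

$$
\Phi(\lambda):=\frac a{a-G_0(\lambda)}=\prod_{z\in Z}\frac{2-\lambda}{z-\lambda}
=1+\sum_{z\in Z}\frac{r_z}{z-\lambda},\qquad|r_z|\le8nD, \tag{16}
$$

and

$$
|\Phi(\lambda)-1|\le\varepsilon\quad\text{if }\operatorname{dist}(\lambda,\Delta)\ge\tfrac12. \tag{17}
$$

By the sign changes, we may select a real root $\sigma_i\in Z\cap(1+s_i,1+s_{i-1})$ for each $1\le i\le J$. Then $\sigma_1>\dots>\sigma_J>2$ and $0.9D\le\sigma_1\le D$. Put

$$
Z'=Z\setminus\{\sigma_1,\dots,\sigma_J\},\qquad Q_j(\lambda)=\prod_{i\le j}(1-\lambda/\sigma_i),\qquad Q_0=1.
$$

Suppose that $x=\operatorname{Re}\lambda\ge\sqrt3|\operatorname{Im}\lambda|$, and that $x\le\frac54\sigma_i$ for all $i\le j$. We claim:

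- **(A)** $|Q_j(\lambda)|\le1$.
- **(B)** If also $\frac12\le x\le D+2$, and every $i$ with $\sigma_i>5x/6$ satisfies $i\le j$, then $|Q_j(\lambda)|\le\varepsilon$.

Indeed, for $u=x/\sigma_i\le\frac54$,

$$
|1-\lambda/\sigma_i|^2\le1-2u+\tfrac43u^2\le1-u/3 .
$$

This proves (A). For (B), let $v=\max(2,5x/6)$. The interval $[v,1.1v]$ lies in $[s_J,s_0]$ and contains at least $3\nu\log1.1-2\ge\nu/4$ of the intervals $[s_i,s_{i-1}]$. Their roots satisfy $5x/6<\sigma_i\le7x$. Each contributes a factor of modulus at most $e^{-1/42}$ to $Q_j$, which proves (B).

*Step 3: an expansion with small coefficients.* Let $\xi_j$ be the smallest number at least $\frac65\sigma_j$ whose distance from every $\operatorname{Re}z$, $z\in Z$, is at least $1/(20n)$. The excluded intervals have total length at most $1/10$, so

$$
\tfrac65\sigma_j\le\xi_j\le\tfrac54\sigma_j,\qquad\xi_1\ge\dots\ge\xi_J,\qquad\xi_1>D+2 .
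$$

For $z\in Z'$, let $j(z)$ be the largest $j$ with $\operatorname{Re}z<\xi_j$, and set $\beta_z=r_zQ_{j(z)}(z)$. If $\sigma_i>\frac56\operatorname{Re}z$, then $\xi_i>\operatorname{Re}z$ and hence $i\le j(z)$. Thus (B) applies and gives

$$
|\beta_z|\le8nD\varepsilon. \tag{18}
$$

There are real numbers $\kappa_j$ such that

$$
\Phi(\lambda)=1+\sum_{j=1}^J\frac{\kappa_j}{Q_j(\lambda)}+\sum_{z\in Z'}\frac{\beta_z}{(z-\lambda)Q_{j(z)}(\lambda)}. \tag{19}
$$

To see this, subtract the last sum from $\Phi-1$. The remainder is a real rational function that vanishes at infinity and has only simple poles, all among the $\sigma_j$. The functions $1/Q_j$ form a basis of that space.

Multiply (19) by $Q_{j-1}$ and integrate over $\partial\Omega(\xi_j)$. Terms with index $l<j$ in the first sum, or with $j(z)<j$ in the second, have no pole inside the contour. Terms with $l>j$, or with $j(z)\ge j$, have all their poles inside and are $O(\lambda^{-2})$ at infinity. All these terms integrate to zero, leaving

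$$
\sigma_j\kappa_j=-\frac1{2\pi\mathrm i}\oint_{\partial\Omega(\xi_j)}(\Phi-1)Q_{j-1}\,d\lambda .
$$

By (17) and (A), the integrand has modulus at most $\varepsilon$ on the slanted sides. The same holds on the vertical side if $\xi_j>D+2$.

If $\xi_j\le D+2$, then (16) gives $|\Phi-1|\le160n^3D$ on the vertical side. There (B) gives $|Q_{j-1}|\le\varepsilon$, because $\sigma_i>5\xi_j/6\ge\sigma_j$ implies $i<j$. The contour has length less than $2\pi\sigma_j$, so in both cases

$$
|\kappa_j|\le160n^3D\varepsilon. \tag{20}
$$

*Step 4: realization by a matrix.* Let $B$ be the $J\times J$ lower bidiagonal matrix with $B_{jj}=\sigma_j$ and $B_{j,j-1}=-\sigma_j$. Then

$$
\mathbf e_j^T(B-\lambda I)^{-1}\sigma_1\mathbf e_1=1/Q_j(\lambda). \tag{21}
$$

For each real $z\in Z'$, take two nodes joined in both directions with weight $z/2$. Their Laplacian has eigenvalues $0$ and $z$.

For each nonreal pair $z,\bar z\in Z'$, take a triangle with clockwise weight $v_+$ and counterclockwise weight $v_-$, where

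$$
v_\pm=\frac{\operatorname{Re}z}{3}\pm\frac{\operatorname{Im}z}{\sqrt3}.
$$

These weights are nonnegative because $|\arg z|\le\pi/6$, the classical sector for three-state chains (cf. [17]). The triangle's Laplacian has eigenvalues $0,z,\bar z$.

Let $R$ be the direct sum of these circulant Laplacians. It has orthonormal eigenvectors $u_z$, $z\in Z'$, each supported on one cycle, with $Ru_z=zu_z$ and $u_{\bar z}=\bar u_z$. Its other eigenvalues are zero. Define the real matrices

$$
F=\sqrt\varepsilon\sum_{z\in Z'}u_z\mathbf e_{j(z)}^T,\qquad
\psi^T=\frac1{\sqrt\varepsilon}\sum_{z\in Z'}\beta_z\bar u_z^{\,T},
$$

$$
W=\begin{pmatrix}B&0\\-F&R\end{pmatrix}+\begin{pmatrix}\sigma_1\mathbf e_1\\0\end{pmatrix}\begin{pmatrix}\kappa^T&\psi^T\end{pmatrix}.
$$

The order $N'$ of $W$ is at most $2n$. The determinant formula for a rank-one update, together with (21), (19) and (16), gives

$$
\det(W-\lambda I)=\det(B-\lambda I)\det(R-\lambda I)\,\Phi(\lambda)=(-\lambda)^{N'-n}(2-\lambda)^n. \tag{22}
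$$

By (14), (18) and (20), every entry of $W-(B\oplus R)$ has modulus at most

$$
\max\{2\sqrt\varepsilon,\ 16nD^2\sqrt\varepsilon,\ 160n^3D^2\varepsilon\}\le D^{-18}. \tag{23}
$$

*Step 5: completion to a balanced digraph.* Add $N''=N-N'\ge n$ nodes, and put

$$
\widetilde W=\begin{pmatrix}W&-W\mathbf 1\mathbf 1^T/N''\\0&0\end{pmatrix},\qquad
L=\Big(I-\frac{\mathbf 1\mathbf 1^T}N\Big)(\widetilde W+I).
$$

Since $\widetilde W\mathbf 1=0$, we have $L\mathbf 1=0$, and clearly $\mathbf 1^TL=0$. As in Brauer's rank-one modification [18], $L$ and $\widetilde W+I$ induce the same map modulo $\mathbf 1$. By (22), $L$ has a simple eigenvalue $0$, and its other eigenvalues are $1$ and $3$.

It remains to check signs. If $\varsigma_l$ is the $l$th column sum of $\widetilde W$, then

$$
\ell_{il}=\widetilde W_{il}+\delta_{il}-(1+\varsigma_l)/N .
$$

Suppose first that $W$ is replaced by $B\oplus R$. This matrix has nonnegative column sums, and its only nonzero row sum is $\sigma_1$. The resulting $\widetilde W$ has nonpositive off-diagonal entries and column sums in $[-D/n,D]$.

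By (23) and $N'\le2N''$, restoring $W$ changes each entry of $\widetilde W$ by at most $2D^{-18}$. Hence $-\frac12\le\varsigma_l\le D+1$, and

$$
\ell_{il}\le2D^{-18}-\frac1{2N}<0\quad(i\ne l),\qquad \ell_{11}\ge\sigma_1\ge0.9D .
$$

Thus $L$ is the Laplacian of a strongly connected weight-balanced digraph, and (14) gives the degree bound. □

### 3.2. Asynchronous sampling

Under asynchronous sampling, a large degree always limits the margin, whatever the spectrum.

**Theorem 3.** *Under Assumptions 1–3,*

$$
\frac1{2kd}\le h_{\rm asy}\le\frac{2\sqrt2}{\theta kd}.
$$

*More precisely, for every $T>2\sqrt2/(\theta kd)$ there is an unstable periodic schedule without delays of the following form. All agents sample at the multiples of $T$, and one agent also samples at the midpoints of some of the intervals.*

**Proof.** The lower bound is part of Lemma 3. For the upper bound, choose $i$ with $d_i=d$, and put $t=T/2$ and $\mathbf E_i=\mathbf e_i\otimes I_m$. Let $M_0=M(T)$, and let $M_1$ be the linearized transition matrix when agent $i$ takes the additional sample.

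Starting from a state $\xi$, this sample changes $\hat e_i$ by $\mathbf E_i^TH(M(t)-I)\xi$ for the remaining time $t$. Hence

$$
M_1-M_0=-k\Gamma(t)\mathbf L\mathbf E_i\,\mathbf E_i^TH(M(t)-I).
$$

This matrix has rank at most $m$. By (10),

$$
\begin{aligned}
\operatorname{tr}(M_1-M_0)={}&kd\operatorname{tr}\big[(I-\Theta_i)(I-e^{-A_it})\Lambda_i(t)\big]\\
&+k^2\sum_j\ell_{ij}\ell_{ji}\operatorname{tr}\big[\Psi_i(t)\Psi_j(t)\big].
\end{aligned}
$$

The three factors in the first trace commute and are positive semidefinite. Each term of the sum is also nonnegative. Keeping only $j=i$ and using (11), we obtain

$$
\operatorname{spr}(M_1-M_0)\ge\frac1m\operatorname{tr}(M_1-M_0)\ge(\theta kdt)^2>2 .
$$

The matrix $(M_1-M_0)^n$ is a signed sum of $2^n$ products of $M_0$ and $M_1$. One of these products therefore has norm at least $\big((\theta kdt)^2/2\big)^n$. By Lemma 1(a), some finite product has spectral radius greater than one.

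Repeat the corresponding sampling pattern periodically. The period map of (5) is $C^1$, and its derivative at the equilibrium is similar to this product. Lemma 1(b) completes the proof. □

### 3.3. The price of asynchrony

Fix $m,\mu,\rho$ and gains satisfying Assumption 3. Let $\Pi(N)$ be the supremum of $h_{\rm syn}/h_{\rm asy}$ over all $N$-agent problems satisfying Assumptions 1 and 2.

**Theorem 4.** *There are positive constants $c_\theta,C_\theta$, depending only on $\theta$, such that for all $N\ge2$,*

$$
c_\theta\Big(\frac N{\log N}\Big)^{1/3}\le\Pi(N)\le C_\theta N^{1/3}.
$$

*On undirected graphs, $h_{\rm syn}/h_{\rm asy}\le4/\theta$.*

**Proof.** Both upper bounds follow from Theorem 1 and $h_{\rm asy}\ge1/(2kd)$. For the problem in Theorem 2, Theorem 3 gives

$$
\frac{h_{\rm syn}}{h_{\rm asy}}\ge\frac{\theta d}{6\sqrt2}.
$$

This proves the lower bound for large $N$. Since $\Pi(N)\ge1$, decreasing $c_\theta$ covers the remaining values. □

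**Remark 2.** By Theorems 2 and 3, no positive asynchronous sampling bound valid for all balanced digraphs can depend on the graph only through its set of Laplacian eigenvalues. The conditions of [11] use $\|L\|$, which lies between $d$ and $2d$. In the asynchronous condition, this norm cannot be replaced by any positive function of the spectral radius to give a graph-uniform sampling bound under Assumptions 1–3.

## 4. An example

Take $k=\gamma=1$, $\alpha=\frac12$ and $f_i(x)=\frac12(x-c_i)^2$, so that $\theta=\frac12$.

The undirected path on three nodes with unit weights has Laplacian eigenvalues $0,1,3$ and $d=2$. By Lemma 3, every schedule with $T_{\max}+\tau\le\frac15$ is stable.

The digraphs of Theorem 2 have the same distinct eigenvalues, and every synchronous schedule with $T_{\max}+\tau\le\frac15$ is again stable. For large $N$, however, $d>20\sqrt2$. Starting from stable synchronous sampling with period $\frac15$, one agent can then produce exponentially growing solutions by inserting additional samples.

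These conclusions follow from the theorems, and no simulation is reported. The constants in Theorem 2 have not been optimized, and its networks are very large.

## 5. Conclusion

Under Assumptions 1–3, the asynchronous margin of the proportional–integral algorithm is determined by the largest degree, up to a factor depending on $\theta$. Synchronization improves it by at most a constant factor on undirected graphs. On weight-balanced digraphs, the largest possible improvement is $N^{1/3+o(1)}$.

A factor $(\log N)^{1/3}$ remains between the two bounds. The extremal digraphs are dense, weighted and non-normal, and we claim no bound on their transients that is uniform in $N$. The corresponding question for sparse or unweighted digraphs is left open.
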